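\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{t_{\rm mix}}\newcommand{\ns}{n_{\rm sync}}
\newcommand{\no}[1]{\|#1\|_{\rm o}}
\newcommand{\tn}[1]{[\![#1]\!]}
\newcommand{\bZ}{{\bf Z}}\newcommand{\bW}{{\bf W}}\newcommand{\bL}{{\bf L}}
\newcommand{\bP}{{\bf P}}\newcommand{\bG}{{\bf G}}\newcommand{\bB}{{\bf B}}
\newcommand{\bY}{{\bf Y}}\newcommand{\bK}{{\bf K}}\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}\newcommand{\bg}{{\bf g}}
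\newcommand{\bPhi}{{\bm\Phi}}\newcommand{\bxi}{{\bm\xi}}
\newcommand{\cF}{{\cal F}}\newcommand{\tZ}{\widetilde Z}

\title{Synchronization Times for Reinforced Stochastic Processes\\ on Large Networks and Deep Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ reinforced stochastic processes $\bZ_{n+1}=(1-r_n)\bZ_n+r_n{\bf X}_{n+1}$, with $r_n\sim cn^{-\gamma}$, that interact through a column-normalized matrix $\bW$ whose eigenvalue $1$ is simple. We determine how long synchronization takes, up to constants that depend on neither $N$ nor $\bW$. For $1/2<\gamma<1$ and all sufficiently small $\eps$, the time after which the expected largest disagreement stays below $\eps$, from the worst initial state, is of order
\[
\tm(\eps)^{1/(1-\gamma)}+(\omega/\eps)^{2/\gamma}.
\]
Here $\tm$ is the mixing time of the Markov chain defined by $\bW$, and $\omega$ is the expected range of an explicit Gaussian field on the network. For $\gamma=1$ we determine the order of the logarithm of this time. For $1/2<\gamma<1$ we also give a necessary and sufficient condition for cutoff, and a Gaussian approximation in the maximum norm that holds uniformly over all networks once both time scales have been passed. On a regular tree hierarchy of depth $d$, the two terms exchange roles at $\gamma=3/5$. For $3/5<\gamma<1$ there is cutoff at a time of order $d^{1/(1-\gamma)}$. For $1/2<\gamma\le3/5$ the time is of order $d^{3/(2\gamma)}$ and there is no cutoff. A second hierarchy with the same Jordan form has no such transition.
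\end{abstract}

\noindent\emph{MSC.} Primary 60K35, 60F05, 60G15; secondary 60J27, 91D30.\\
\emph{Keywords.} Interacting urns, hierarchical network, synchronization time, cutoff, Gaussian approximation.

\section{Introduction}

Agents who repeat their own past choices and imitate those of others appear in models of opinion formation, of the adoption of technologies, and of chains of command. The characteristic behavior of such populations is \emph{synchronization}: all inclinations approach a common random value. For a population of any real size, this prediction is useful only if one knows when it takes effect.

We work with the model of Aletti, Crimaldi and Ghiglietti \cite{ACG17}. There are $N$ agents and a nonnegative matrix $\bW=[w_{hj}]$ with column sums one, where $w_{hj}$ is the influence of $h$ on $j$. Given the past $\cF_n$, the actions $X_{n+1,j}\in\{0,1\}$ are independent, and
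\begin{equation}\label{model}
\PP(X_{n+1,j}=1\mid\cF_n)=\sum_{h=1}^Nw_{hj}Z_{nh},\qquad
\bZ_{n+1}=(1-r_n)\bZ_n+r_n{\bf X}_{n+1}.
\end{equation}
The step sizes satisfy $r_n\sim cn^{-\gamma}$ with $1/2<\gamma\le1$.

Synchronization and fluctuations were first studied for mean-field interaction \cite{DLM,CDLM}. The papers \cite{ACG17,ACG19} proved central limit theorems (CLTs) for irreducible diagonalizable matrices. The paper \cite{ACGa} characterized the step sizes that lead to synchronization, and \cite{ACGb} studied when the limit $Z_\infty$ equals $0$ or $1$. Yang, Jiang, Hu and Bai \cite{YJHB}, whose work is our starting point, treated hierarchical matrices
\begin{equation}\label{block}
\bW=\begin{pmatrix}\bW_{11}&\cdots&\bW_{1S}\\ &\ddots&\vdots\\ {\bf 0}&&\bW_{SS}\end{pmatrix},
\end{equation}
which are reducible and need not be diagonalizable. They showed that the leading group alone determines $Z_\infty$, and they described the fluctuations through the Jordan decomposition of $\bW$. They concluded that the lower levels decide how fast agreement is reached.

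These CLTs for general networks fix $\bW$ and let $n\to\infty$. When $\gamma<1$ they give the same rate $n^{-\gamma/2}$ for every network, and they do not say from which time on it applies. In a deep hierarchy this is the main issue, since the Jordan blocks grow with the number of levels and the number of agents may grow exponentially. We therefore ask: \emph{how long does a given network take to bring all of its agents into agreement?}

We answer this for every matrix whose eigenvalue $1$ is simple. The answer involves two quantities. The mixing time $\tm$ measures how long influence takes to cross the network. The \emph{Gaussian width} $\omega$ is the expected range of the Gaussian vector in the fixed-network CLT, and it measures the disagreement that random actions keep creating. Our results are the following.

a) \emph{Synchronization time.} For $1/2<\gamma<1$ and small $\eps$, the time needed to reach accuracy $\eps$ is of order $\tm(\eps)^{1/(1-\gamma)}+(\omega/\eps)^{2/\gamma}$. The constants, and the admissible range of $\eps$, depend only on the step sizes. For symmetric $\bW$ the second term is determined by the cover time. For $\gamma=1$ we obtain the order of the logarithm of the synchronization time, but not of the time itself.

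b) \emph{Uniform second-order asymptotics.} For $1/2<\gamma<1$, the disagreement vector is close to a mixed Gaussian vector in the maximum norm once both time scales have been passed. No further condition on $N$ or on the spectrum is needed. We also characterize cutoff. When the Gaussian term dominates, the last time of a disagreement larger than $\eps$ is random, and for small $\eps$ it is approximately proportional to $[Z_\infty(1-Z_\infty)]^{1/\gamma}$.

c) \emph{A phase transition in deep hierarchies.} For $1/2<\gamma<1$, a regular tree of depth $d$ synchronizes in time of order $d^{\max\{1/(1-\gamma),\,3/(2\gamma)\}}$. The exponent is smallest, and equal to $5/2$, at $\gamma=3/5$. Cutoff occurs exactly above this value. The Jordan form does not determine this behavior.

Several ideas come from neighboring subjects. For linear consensus with additive noise, mean-square disagreement has been related to spectral gaps and hitting times \cite{NW,JO}. The covariance of our Gaussian field solves a Lyapunov equation, which was used in \cite{YSL} to define a directed effective resistance. The growth of such variances along a directed path is discussed in \cite{Han}. The expected norm of a Gaussian limit governs the upper bounds of \cite{Mou} for a variance-reduced stochastic approximation scheme. The model for a two-sided result of this kind is the theorem of Ding, Lee and Peres \cite{DLP} on cover times. Gaussian approximations in other metrics are known for sums of independent vectors in high dimension \cite{CCK} and for stochastic approximation iterates \cite{HWZM}. Our proofs use the majorizing measure theorem \cite{Tal} and Dirksen's chaining inequality \cite{Dir}.

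Section \ref{s2} fixes the notation and Section \ref{s3} states the results. Section \ref{s4} contains the proofs, and Section \ref{s5} gives a statistical consequence. The lemmas are proved in Appendix \ref{sA}, and the cited results are stated in Appendix \ref{sB}.

\section{Notation and Assumptions}\label{s2}

The following two assumptions are in force throughout the paper.

\begin{assumption}
We have $0<r_n<1$ for all $n\ge0$, and $n^\gamma r_n\to c$ for some $c>0$ and $1/2<\gamma\le1$.
\end{assumption}

\begin{assumption}
We have $N\ge2$. The matrix $\bW$ is nonnegative, its columns sum to one, and its eigenvalue $1$ is simple.
\end{assumption}

This includes the irreducible matrices and the hierarchical matrices of \cite{YJHB}. The initial state $\bZ_0\in[0,1]^N$ is deterministic. The letter $C$ denotes positive constants that \emph{depend only on the sequence} $(r_n)$ and may change from line to line. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$, so that $r_n\asymp(n+1)^{-\gamma}$. Put
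\[
s_n=\sum_{k<n}r_k,\qquad R_n=\sum_{k\ge n}r_k^2,\qquad \sigma(z)=\sqrt{z(1-z)},\qquad \zeta=\frac{2\gamma-1}4 .
\]
Then $R_n\asymp(n+1)^{-4\zeta}$. Also $s_n\sim cn^{1-\gamma}/(1-\gamma)$ if $\gamma<1$, and $s_n\sim c\log n$ if $\gamma=1$.

For a vector ${\bf x}$ let $\osc({\bf x})=\max_jx_j-\min_jx_j$. For a matrix ${\bf A}$ that maps constant vectors to constant vectors, let $\no{{\bf A}}=\sup\{\osc({\bf Ax}):{\bf x}\in[0,1]^N\}$. This is the operator seminorm associated with $\osc$. It is submultiplicative, and it is at most $1$ for row-stochastic matrices.

Let $\bL=\bI-\bW^\top$ and $\bP_t=e^{-t\bL}$, so that $\no{\bL}\le2$. The matrices $\bP_t$ are the transition matrices of the \emph{influence chain}, which jumps at rate one and moves from $j$ to $h$ with probability $w_{hj}$. It has a unique stationary law ${\bf v}$. Define
\[
\delta(t)=\no{\bP_t},\qquad \tm(\eps)=\min\{t:\delta(t)\le\eps\},\qquad \tm=\tm(1/2).
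\]
The number $\delta(t)$ is the largest total variation distance between two rows of $\bP_t$; see \cite{LP} for background. Submultiplicativity and the bound $\no{e^{t\bL}}\le e^{2t}$ give
\begin{equation}\label{sub}
\delta(k\,\tm(\eps))\le\eps^k\quad(k\in\mathbb N),\qquad \tm(\eps)\ge\tfrac12\log(1/\eps).
\end{equation}

With a standard Brownian motion $\bB$ in $\mathbb R^N$, set
\begin{equation}\label{G}
\bG=\int_0^\infty(\bP_t-{\bf 1v}^\top)\,d\bB_t,\qquad
\omega=\E\osc(\bG),\qquad \Delta^2=\max_{i,j}\E(G_i-G_j)^2,
\end{equation}
and write $\omega_n=\sqrt{r_n}\,\omega$. By Lemma \ref{size}, $C^{-1}\log N\le\omega^2\le C\tm\log N$.

The process $\tZ_n={\bf v}^\top\bZ_n$ is a martingale in $[0,1]$ with $|\tZ_{n+1}-\tZ_n|\le r_n$. We denote its limit by $Z_\infty$. Finally, for $0<\eps<1$ let
\[
D_n=\sup_{\bZ_0}\E\osc(\bZ_n),\qquad
\ns(\eps)=\min\{n: D_k\le\eps\text{ for all }k\ge n\}.
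\]
We call $\ns(\eps)$ the \emph{synchronization time}.

\section{Main Results}\label{s3}

\subsection{The Synchronization Time of an Arbitrary Network}

\begin{theorem}[Synchronization Time]\label{main}
There is $\eps_0>0$, depending only on $(r_n)$, such that the following holds for all $N$, all $\bW$ and all $0<\eps\le\eps_0$.

{\rm(a)} If $1/2<\gamma<1$, then
\[
\ns(\eps)\asymp\tm(\eps)^{1/(1-\gamma)}+(\omega/\eps)^{2/\gamma}.
\]

{\rm(b)} If $\gamma=1$, then $\log\ns(\eps)\asymp\tm(\eps)+\log\log N$.
\end{theorem}

For symmetric networks both terms are classical random walk parameters. Let $t_{\rm cov}$ be the expected time that the discrete-time chain with transition matrix $\bW^\top$ takes to visit all agents, from the worst starting point.

\begin{corollary}\label{cover}
If $\bW$ is symmetric, $1/2<\gamma<1$ and $\eps\le\eps_0$, then
\[
\ns(\eps)\asymp\tm(\eps)^{1/(1-\gamma)}+\Big(\frac{t_{\rm cov}}{N\eps^2}\Big)^{1/\gamma}.
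\]
\end{corollary}

\subsection{Gaussian Approximation and Sharp Asymptotics}

The lower bound in Theorem \ref{main}(a) rests on a form of the CLT that is uniform in the network.

\begin{theorem}[Uniform Gaussian Approximation]\label{clt}
Let $1/2<\gamma<1$. For every $\eta>0$ there is $\theta\in(0,1/2)$, depending only on $\eta$ and $(r_n)$, with the following property. Let $N$, $\bW$ and $\bZ_0$ be arbitrary, and let $n$ satisfy
\begin{equation}\label{hyp}
\omega_n\le\theta,\qquad \tm(\omega_n)\le\theta s_n .
\end{equation}
Then the process can be coupled with a copy of $\bG$, independent of $\cF_{\lfloor n/2\rfloor}$, so that
\[
{\cal E}_n=\osc\Big(\bZ_n-\tZ_n{\bf 1}-\sqrt{r_nZ_\infty(1-Z_\infty)}\;\bG\Big)
\]
satisfies
\[
\E\,{\cal E}_n\le\eta\,\omega_n,\qquad \PP({\cal E}_n>\eta\,\omega_n+n^{-\zeta})\le n^{-3}.
\]
\end{theorem}

\begin{remark}
The vector in ${\cal E}_n$ has ${\bf v}$-average zero, so ${\cal E}_n$ bounds its maximum norm. Some bound on $\omega_n$ is needed, because $\osc(\bZ_n)\le1$. The error is measured against $\omega_n$, so the theorem does not describe fluctuations on smaller scales.
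\end{remark}

\begin{remark}
For a fixed network, \eqref{hyp} holds for all large $n$. We then recover the CLT for $n^{\gamma/2}(\bZ_n-\tZ_n{\bf 1})$ of \cite{ACG17} and \cite[Theorem 4.3(a)]{YJHB}, with covariance $cZ_\infty(1-Z_\infty){\rm Cov}(\bG)$. Expanding \eqref{G} in a Jordan basis gives $\binom{t+s}{t}$ where the formula in \cite{YJHB} has $(t+s)!$. The two agree for blocks of order at most two. We do not use that formula.
\end{remark}

Now consider a sequence of networks with $N\to\infty$ and common step sizes. The influence chains have \emph{cutoff} if $\tm(\eps)/\tm(\eps')\to1$ for all $\eps,\eps'\in(0,1)$. The reinforced processes have \emph{cutoff} if the same holds for $\ns$.

\begin{theorem}[Cutoff]\label{cut}
{\rm(a)} Let $1/2<\gamma<1$. The reinforced processes have cutoff if and only if the influence chains have cutoff and
\begin{equation}\label{drift}
\omega^{2/\gamma}=o\big(\tm^{1/(1-\gamma)}\big).
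\end{equation}
In that case $\ns(\eps)\sim[(1-\gamma)\tm/c]^{1/(1-\gamma)}$ for every $\eps\in(0,1)$.

{\rm(b)} Let $\gamma=1$. If the influence chains have cutoff and $\log\log N=o(\tm)$, then $\log\ns(\eps)\sim\tm/c$ for every $\eps\in(0,1)$.
\end{theorem}

In the opposite regime, the time at which the agents come to agree depends on the value they agree on. Let $T_\eps$ be the last $n$ with $\osc(\bZ_n)>\eps$, and put $T_\eps=0$ if there is none.

\begin{theorem}[Random Synchronization Time]\label{rand}
Let $1/2<\gamma<1$, $N\to\infty$ and $\tm^{1/(1-\gamma)}=o(\omega^{2/\gamma})$. For every $\eta>0$ there is $\eps_1>0$, depending only on $\eta$ and $(r_n)$, such that for each fixed $\eps\le\eps_1$,
\[
\sup_{\bZ_0}\PP\Big(\Big|\frac{\eps^2\,T_\eps^{\gamma}}{c\,\omega^2}-Z_\infty(1-Z_\infty)\Big|>\eta\Big)\longrightarrow0 .
\]
\end{theorem}

\subsection{Deep Hierarchies}

Fix $\alpha\in(0,1]$. A \emph{hierarchy of depth $d$} is a matrix \eqref{block} with $S=d+1$, whose first group consists of agent $1$ alone, and in which all column sums of $\bW_{22},\dots,\bW_{SS}$ are at most $1-\alpha$. We call agent $1$ the leader and the other agents followers.

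\begin{theorem}\label{hier}
Every hierarchy of depth $d$ satisfies
\[
\tm(\eps)\le\frac2\alpha\big(d+\log(1/\eps)\big),\qquad
\omega^2\le C\alpha^{-3/2}\big(d+\sqrt d\,\log N\big).
\]
Hence $\ns(\eps)=O\big(d^{1/(1-\gamma)}+(\sqrt d\,\log N)^{1/\gamma}\big)$ for $1/2<\gamma<1$ and fixed $\alpha$ and $\eps$.
\end{theorem}

For the top-down cascade of \cite[Example 1]{YJHB}, where $N=d+1$, the first term dominates. The second term matters when the hierarchy branches. In the next two examples $b\ge2$ is fixed, and the agents are the vertices at levels $0,\dots,d$ of the rooted $b$-ary tree. The root is the leader.

\begin{example}[Tree]
Each follower puts weight $1-\alpha$ on itself and weight $\alpha$ on its parent.
\end{example}

\begin{example}[Mixed Tree]
Each follower puts weight $1-\alpha$ on itself and weight $\alpha/2$ on its parent. It spreads the remaining weight $\alpha/2$ evenly over the whole level above its own.
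\end{example}

\begin{theorem}[Phase Transition at $\gamma=3/5$]\label{tree}
The tree and the mixed tree have the same Jordan form and the same function $\delta$. As $d\to\infty$, we have $\tm(\eps)\sim d/\alpha$ for every $\eps\in(0,1)$, and
\[
\omega^2\sim\frac{8\log b}{\alpha\sqrt\pi}\,d^{3/2}\quad\text{for the tree},\qquad
\omega^2=O(d)\quad\text{for the mixed tree}.
\]
Moreover, the following holds.

{\rm(a)} If $3/5<\gamma<1$, both networks have cutoff at time $[(1-\gamma)d/(c\alpha)]^{1/(1-\gamma)}$.

{\rm(b)} If $1/2<\gamma\le3/5$, the mixed tree still has cutoff at that time. The tree has no cutoff, and its synchronization time is of order $d^{3/(2\gamma)}$ for each fixed $\eps\le\eps_0$. If $1/2<\gamma<3/5$, Theorem \ref{rand} applies to the tree.

{\rm(c)} If $\gamma=1$, both networks satisfy $\log\ns(\eps)\sim d/(c\alpha)$ for every $\eps\in(0,1)$.
\end{theorem}

\begin{remark}
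The exponent $3/5$ has a simple explanation. The leader's influence reaches the bottom of the tree when $n^{1-\gamma}$ is of order $d$. A leaf also inherits noise of variance of order $r_n\sqrt d$ from the followers above it. Over the $b^d$ leaves, the largest squared error is of order $r_nd^{3/2}$, which is small only when $n^\gamma\gg d^{3/2}$. The two time scales coincide at $\gamma=3/5$. Listening to several superiors averages the inherited noise and removes the second constraint. By Theorem \ref{hier}, for $\gamma<1$ the tree is the slowest hierarchy with $\log N=O(d)$, up to a constant factor.
\end{remark}

\begin{remark}
In part (c), the eigenvalue $1-\alpha$ crosses the spectral threshold $1-(2c)^{-1}$ of \cite{YJHB} when $c\alpha=1/2$. That threshold therefore does not appear in the leading order of $\log\ns(\eps)$.
\end{remark}

\section{Proofs of Main Results}\label{s4}

\subsection{Proof Framework}

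Write ${\bf p}_k=\bW^\top\bZ_k$. We realize the actions as $X_{k+1,h}={\bf 1}\{U_{kh}\le p_{kh}\}$, with independent uniform variables $U_{kh}$ on $(0,1)$. We let $\cF_n$ be generated by the $U_{kh}$ with $k<n$. Put
\[
\bxi_k={\bf X}_{k+1}-{\bf p}_k,\qquad \bPhi_{m,n}=\prod_{k=m}^{n-1}(\bI-r_k\bL).
\]
The matrices $\bPhi_{m,n}$ are row-stochastic, and \eqref{model} gives
\begin{equation}\label{rep}
\bZ_n=\bPhi_{m,n}\bZ_m+\sum_{k=m}^{n-1}r_k\bPhi_{k+1,n}\bxi_k .
\end{equation}
In particular, Jensen's inequality yields
\begin{equation}\label{jensen}
D_n\ge\no{\bPhi_{0,n}} .
\end{equation}

Constants that come from a Jordan basis depend on the network, so we use no basis. Instead we use the fact that every matrix in \eqref{rep} is a power series in $\bL$:
\begin{equation}\label{F}
\bPhi_{k,n}=F_{k,n}(\bL)\,\bP_{s_n-s_k},\qquad F_{k,n}(x)=\prod_{j=k}^{n-1}(1-r_jx)e^{r_jx}.
\end{equation}
For a family $f=(f_i)$ of real power series $f_i(x)=\sum_qf_{i,q}x^q$, define
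\[
\tn f=\sum_{q\ge0}2^q\sup_i|f_{i,q}| .
\]
This norm is submultiplicative, and $\no{f_i(\bL)}\le\tn f$. Lemma \ref{mult} shows that inserting such a family into the integral \eqref{G} gives expected oscillation at most $\tn f\,\omega$. Lemma \ref{chain} transfers bounds from Gaussian sums to martingale sums. Together they give the following estimate.

\begin{theorem}\label{upper}
For $0\le m\le n$ put $E_{m,n}=(1+CR_m)\delta(s_n-s_m)+C\omega_m$, with a suitable $C$. Then $D_n\le E_{m,n}$. Moreover, for every $\bZ_0$ and $u\ge1$,
\[
\PP\big(\osc(\bZ_n)>E_{m,n}+C\sqrt{R_mu}\big)\le e^{-u}.
\]
\end{theorem}

A matching lower bound needs more, because the variances of the $\xi_{kh}$ depend on the state and can degenerate. We first use Theorem \ref{upper} to show that all the $p_{kh}$ stay close to one value throughout a long time window. In that window we replace the noise by independent Gaussian noise. The same two lemmas bound each replacement error by a small multiple of $\omega_n$.

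\subsection{Detailed Proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By Lemma \ref{prod}(a), the first term of \eqref{rep} has oscillation at most $(1+CR_m)\delta(s_n-s_m)$.

For the second term, list the $\xi_{kh}$ in lexicographic order. By Hoeffding's lemma they satisfy the hypothesis of Lemma \ref{chain} with $\nu=1$ and $\beta=0$. Their coefficient vectors are the columns of
\[
r_k\bPhi_{k+1,n}=\sqrt{r_k}\,f_k(\bL)\bP_{s_n-s_{k+1}},\qquad f_k=\sqrt{r_k}\,F_{k+1,n}.
\]
Lemma \ref{prod}(a) gives $\tn f\le C\sqrt{r_m}$. Hence, in the notation of Lemma \ref{chain}, Lemma \ref{mult}(b) gives $\mu\le C\omega_m$. Two rows of a stochastic matrix are at squared Euclidean distance at most $2$, so $\Delta_2^2\le2R_m$. Both claims now follow from Lemma \ref{chain}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Let $\eta\le1/4$. It is enough to prove the theorem with $C\eta$ in place of $\eta$, where $C$ does not depend on $\eta$. All estimates below hold when $\theta$ is small enough in terms of $\eta$ and $(r_n)$. Since $\omega\ge C^{-1}$, we have $\omega_n\ge C^{-1}(n+1)^{-\gamma/2}$. Thus making $\theta$ small also makes $n$ large.

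\emph{Step 1: the window.} Take $\ell=\ell(\eta)$ from Lemma \ref{quant}. Put
\[
m=n-\ell\lfloor\eta n/\ell\rfloor,\qquad t_*=s_n-s_m,\qquad z=\tZ_m .
\]
Then $m\ge3n/4$ and $|r_k/r_n-1|\le2\eta$ for $m\le k\le n$. Also $t_*\ge C^{-1}\eta s_n\ge2\tm(\omega_n)$, so
\begin{equation}\label{forget}
\delta(t_*)\le\omega_n^2\le\eta\,\omega_n .
\end{equation}
Lemma \ref{size} and \eqref{hyp} give
\begin{equation}\label{small}
\sqrt\ell\,r_n\log N\le C\sqrt\ell\,\omega_n^2\le\eta\,\omega_n,\qquad
r_n\Delta^2\le3r_ns_n\le Cn^{-4\zeta}.
\end{equation}
By the second bound and Gaussian concentration,
\begin{equation}\label{conc}
\PP\big(|\sqrt{r_n}\osc(\bG)-\omega_n|>n^{-\zeta}/6\big)\le n^{-4}.
\end{equation}

Let ${\cal A}$ be the event that $\osc(\bZ_k)\le\eta^2/2$ for $m\le k\le n$ and $\sup_{k\ge m}|\tZ_k-z|\le\eta^2/2$. For $m\le k\le n$ we have $s_k-s_{\lfloor n/2\rfloor}\ge C^{-1}s_n\ge\tm(\omega_n)$. Apply Theorem \ref{upper} from time $\lfloor n/2\rfloor$ with $u=5\log n$. It gives
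\[
\osc(\bZ_k)\le C\omega_n+Cn^{-2\zeta}\sqrt{\log n}\le\eta^2/2
\]
with probability at least $1-n^{-5}$. By the maximal form of Azuma's inequality, the condition on $\tZ_k$ fails with probability at most $2\exp(-\eta^4/(8R_m))$. Hence $\PP({\cal A}^c)\le2n^{-4}$.

Both $p_{kh}$ and $\tZ_k$ are averages of the coordinates of $\bZ_k$, and $|\sigma(x)-\sigma(y)|\le|x-y|^{1/2}$. Therefore, on ${\cal A}$,
\begin{equation}\label{onA}
|p_{kh}-z|\le\eta^2\quad(m\le k\le n,\ 1\le h\le N),\qquad |\sigma(z)-\sigma(Z_\infty)|\le\eta .
\end{equation}

\emph{Step 2: the coupling.} Split $\{m,\dots,n-1\}$ into consecutive blocks $I$ of length $\ell$. For $k\in I$ let $k^+=1+\max I$, and define
\[
\bK_k=\bK_I=\bP_{s_n-s_{k^+}},\qquad J_I=(s_n-s_{k^+},\,s_n-s_{k^+-\ell}] .
\]
The intervals $J_I$ partition $(0,t_*]$, and $|J_I|/(\ell r_n)\in[1-2\eta,1+2\eta]$.

Put $\xi'_{kh}={\bf 1}\{U_{kh}\le z\}-z$ and ${\bf S}_I=\sum_{k\in I}\bxi'_k$. Given $\cF_m$, the $S_{Ih}$ are independent centered binomial variables with parameters $(\ell,z)$. Using additional independent uniform variables, attach a standard normal variable $g_{Ih}$ to each $S_{Ih}$ so that, given $\cF_m$, the pairs are independent and quantile-coupled. The $g_{Ih}$ are then independent of each other and of $\cF_m$.

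Using independent Brownian bridges and an independent continuation after $t_*$, construct a Brownian motion $\bB$ whose increment over $J_I$ is $|J_I|^{1/2}\bg_I$. Define $\bG$ by \eqref{G}. It is independent of $\cF_m$, and hence of $\cF_{\lfloor n/2\rfloor}$.

By \eqref{rep}, $\bZ_n-\sigma(Z_\infty)\sqrt{r_n}\,\bG=\bY_0+\dots+\bY_5$, where
\begin{align*}
\bY_0&=\bPhi_{m,n}\bZ_m,&
\bY_1&=\sum_k(r_k\bPhi_{k+1,n}-r_n\bK_k)\bxi_k,\\
\bY_2&=\sum_kr_n\bK_k(\bxi_k-\bxi'_k),&
\bY_3&=\sum_Ir_n\sqrt\ell\,\bK_I\big(\ell^{-1/2}{\bf S}_I-\sigma(z)\bg_I\big),\\
\bY_4&=\sigma(z)\Big(\sum_Ir_n\sqrt\ell\,\bK_I\bg_I-\sqrt{r_n}\,\bG\Big),&
\bY_5&=(\sigma(z)-\sigma(Z_\infty))\sqrt{r_n}\,\bG .
\end{align*}
Call a random vector $\bY$ \emph{negligible} if
\[
\E\osc(\bY)\le C\eta\,\omega_n\quad\text{and}\quad
\PP\big(\osc(\bY)>C\eta\,\omega_n+n^{-\zeta}/6\big)\le Cn^{-4}.
\]
It remains to show that all six vectors are negligible. For $\bY_0$ this follows from Lemma \ref{prod}(a) and \eqref{forget}.

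\emph{Step 3: the martingale errors.} We apply Lemma \ref{chain} to $\bY_1$, $\bY_2$ and $\bY_3$, with $u=5\log n$. In each case $\nu,\beta\le1$, $\Delta_2^2\le Cnr_n^2\le Cn^{-4\zeta}$ and $\Delta_1\le C\sqrt\ell\,r_n$. So the terms of that lemma which contain $u$ add up to less than $n^{-\zeta}/6$. By \eqref{small}, $\Delta_1\log N\le C\eta\,\omega_n$. We only have to check that $\nu\mu\le C\eta\,\omega_n$.

The matrices $r_k\bPhi_{k+1,n}$ and $r_n\bK_k$ both have the form $\sqrt{r_k}\,f_k(\bL)\bP_{s_n-s_{k+1}}$, with
\[
f_k(x)=\sqrt{r_k}\,F_{k+1,n}(x)\qquad\text{and}\qquad
f_k(x)=\frac{r_n}{\sqrt{r_k}}\,e^{(s_{k^+}-s_{k+1})x},
\]
respectively. Here $0\le s_{k^+}-s_{k+1}\le2\ell r_n$. Using Lemma \ref{prod}(a), both families satisfy
\[
\tn{f-\sqrt{r_n}}\le C\sqrt{r_n}\,\big(\eta+R_m+e^{4\ell r_n}-1\big)\le C\eta\sqrt{r_n}.
\]
Lemma \ref{mult}(b) therefore gives $\mu\le C\eta\,\omega_n$ for the coefficients of $\bY_1$, and $\mu\le C\omega_n$ for those of $\bY_2$. The coefficients of $\bY_3$ have the same $\mu$ as those of $\bY_2$, because $\bK_k$ is constant on blocks.

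For $\bY_1$ we take $\nu=1$ and $\beta=0$. For $\bY_3$ we condition on $\cF_m$ and take $\nu=\eta$ and $\beta=1$, as Lemma \ref{quant} allows. Both vectors are thus negligible.

In $\bY_2$, replace $\xi_{kh}-\xi'_{kh}$ by
\[
y_{kh}=(\xi_{kh}-\xi'_{kh})\,{\bf 1}\{|p_{kh}-z|\le\eta^2\}.
\]
Given the lexicographic past, $y_{kh}$ is, up to sign, a centered Bernoulli variable with parameter at most $\eta^2$. Its moment generating function is at most $e^{\eta^2\lambda^2}$ for $|\lambda|\le1$. So we may take $\nu=\eta$ and $\beta=1$, and the modified sum is negligible. By \eqref{onA} it equals $\bY_2$ on ${\cal A}$. Since $\osc(\bY_2)\le2n$, the event ${\cal A}^c$ contributes at most $4n^{-3}\le\eta\,\omega_n$ to the mean. Hence $\bY_2$ is negligible.

\emph{Step 4: the Gaussian errors.} Up to a constant vector, the bracket in $\bY_4$ equals
\[
\sqrt{r_n}\Big(\int_0^{t_*}f_t(\bL)\bP_t\,d\bB_t-\bP_{t_*}\bG'\Big),\qquad
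f_t(x)=\Big(\frac{\ell r_n}{|J_I|}\Big)^{1/2}e^{(t-\inf J_I)x}-1\quad(t\in J_I),
\]
where $\bG'$ has the law of $\bG$. We have $\tn f\le C\eta$. By Lemma \ref{mult}(a) and \eqref{forget}, the bracket has expected oscillation at most $C\eta\,\omega_n$. It is a centered Gaussian vector, and differences of its coordinates have variance at most $C(nr_n^2+r_n\Delta^2)\le Cn^{-4\zeta}$. Gaussian concentration shows that $\bY_4$ is negligible.

Finally, \eqref{onA} gives $\osc(\bY_5)\le(\eta+{\bf 1}_{{\cal A}^c})\sqrt{r_n}\osc(\bG)$. The tail bound for $\bY_5$ follows from \eqref{conc}. The bound on its mean follows from the Cauchy--Schwarz inequality and $\E\osc(\bG)^2\le3\omega^2$ (Lemma \ref{size}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We decrease $\eps_0\le1/9$ finitely many times, each time in terms of $(r_n)$ only. Let $\kappa$ be the constant of Lemma \ref{nondeg}.

\emph{Upper bounds.} By Theorem \ref{upper} and \eqref{sub}, there is $C$ such that $D_n\le\eps$ whenever
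\[
m\ge C(\omega/\eps)^{2/\gamma}\qquad\text{and}\qquad s_n-s_m\ge C\tm(\eps).
\]
If $\gamma<1$, take $m=\lfloor n/2\rfloor$. Then $s_n-s_m\ge C^{-1}n^{1-\gamma}$, which gives the upper bound in (a).

If $\gamma=1$, take the smallest admissible $m$. Since $s_n-s_m\ge C^{-1}\log(n/m)$, we get $\log\ns(\eps)\le\log m+C\tm(\eps)$. Lemma \ref{size} and \eqref{sub} give $\log m\le\log\log N+C\tm(\eps)$. This proves the upper bound in (b).

\emph{A lower bound from mixing.} Let $n=\ns(\eps)$ and $k=\lceil\log_2(1/\eps)\rceil$. By \eqref{jensen} and Lemma \ref{prod}(c), $\delta(s_n+kt_0)\le3\eps\le\sqrt\eps$. Therefore
\begin{equation}\label{mixlow}
\tm(\eps)\le2s_{\ns(\eps)}+C\log(1/\eps).
\end{equation}

\emph{The lower bound in {\rm(a)}.} Start from $\bZ_0=\frac12{\bf 1}$, and apply Theorem \ref{clt} with $\eta=\kappa/2$ at a time $n$ satisfying \eqref{hyp}. Put $n'=\lfloor n/2\rfloor$. Since $\sigma\ge2\sigma^2$, Lemma \ref{nondeg} gives $\E\sigma(\tZ_{n'})\ge2\kappa$. Also
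\[
\E|\sigma(Z_\infty)-\sigma(\tZ_{n'})|^2\le\E|Z_\infty-\tZ_{n'}|\le R_{n'}^{1/2}.
\]
As $\bG$ is independent of $\tZ_{n'}$, the Cauchy--Schwarz inequality yields
\[
\E[\sigma(Z_\infty)\osc(\bG)]\ge\big(2\kappa-CR_{n'}^{1/4}\big)\omega .
\]
After decreasing $\theta$, we conclude that
\begin{equation}\label{noiselow}
D_n\ge\kappa\,\omega_n\qquad\text{whenever \eqref{hyp} holds.}
\end{equation}

Write $M_1=\tm(\eps)^{1/(1-\gamma)}$ and $M_2=(\omega/\eps)^{2/\gamma}$. Let $n$ be the largest integer with $\omega_n\ge2\eps/\kappa$. Since $\omega\ge C^{-1}$, for small $\eps_0$ it exists and satisfies $n\asymp M_2$ and $\omega_n\le C\eps\le\theta$. Moreover $\tm(\omega_n)\le\tm(\eps)$. So there is $c_1>0$, depending only on $(r_n)$, such that \eqref{hyp} holds if $M_1\le c_1M_2$. In that case \eqref{noiselow} gives $D_n\ge2\eps$, and $\ns(\eps)>n\ge C^{-1}(M_1+M_2)$.

If $M_1>c_1M_2$, then $\tm(\eps)\ge C^{-1}\eps^{-2(1-\gamma)/\gamma}$. For small $\eps_0$, the last term of \eqref{mixlow} is then at most $\tm(\eps)/2$. Hence $s_{\ns(\eps)}\ge\tm(\eps)/4$, and again $\ns(\eps)\ge C^{-1}(M_1+M_2)$.

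\emph{The lower bound in {\rm(b)}.} Put $m=\ns(\eps)\ge1$ and start from $\frac12{\bf 1}$. A Bernoulli variable $X$ with parameter $p$ satisfies $\E|X-x|\ge p(1-p)$ for all real $x$. Conditioning on $\cF_m$ and $X_{m+1,2}$, and using Lemma \ref{nondeg}, we obtain
\[
\eps\ge\E|Z_{m+1,1}-Z_{m+1,2}|\ge r_m\,\E[p_{m1}(1-p_{m1})]\ge\kappa r_m .
\]
Thus $m\ge(C\eps)^{-1}$. For small $\eps_0$ this gives $m\ge2$ and $\log(1/\eps)\le2\log m$. Then \eqref{mixlow} gives $\tm(\eps)\le C\log m$. It remains to show that $\log N\le Cm$.

Let $\eps_0\le\kappa^2/4$. By Lemma \ref{nondeg}, $Z_{m1}(1-Z_{m1})\ge\kappa/2$ with probability at least $2\kappa$. By Markov's inequality, $\osc(\bZ_m)>\kappa/4$ with probability at most $\kappa$. So the event ${\cal B}=\{\bZ_m\in[\kappa/4,1-\kappa/4]^N\}$ has probability at least $\kappa$.

Let $n$ be the first time at which $\prod_{k=m}^{n-1}(1-r_k)\le1/4$. Then $n\le Cm$, and on ${\cal B}$ we have $p_{kh}\in[\kappa/16,1-\kappa/16]$ for $m\le k<n$. On ${\cal B}$, an agent $h$ with $U_{kh}\le\kappa/16$ for all these $k$ has $Z_{nh}\ge3/4$. An agent with $U_{kh}>1-\kappa/16$ for all these $k$ has $Z_{nh}\le1/4$.

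Each of the two patterns has probability $q=(\kappa/16)^{n-m}$, independently over agents and independently of $\cF_m$. If $Nq\ge2$, both patterns occur with probability at least $1-2e^{-2}>1/2$. This would give $D_n\ge\kappa/4>\eps$, contradicting $n\ge\ns(\eps)$. Hence $Nq<2$, and $\log N\le Cm$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cover}]
Regard the $w_{hj}$ as conductances. The resulting electrical network is connected, its Laplacian is $\bL$, and its total conductance is $N$. With $\bL^\dagger$ the Moore--Penrose inverse and $R_{\rm eff}$ the effective resistance,
\[
\E(G_i-G_j)^2=\int_0^\infty({\bf e}_i-{\bf e}_j)^\top e^{-2t\bL}({\bf e}_i-{\bf e}_j)\,dt
=\tfrac12({\bf e}_i-{\bf e}_j)^\top\bL^\dagger({\bf e}_i-{\bf e}_j)=\tfrac12R_{\rm eff}(i,j).
\]
Theorem \ref{cited}(b) and (c) give $\omega^2\asymp t_{\rm cov}/N$. Now apply Theorem \ref{main}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{cut}]
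Suppose either that $\gamma<1$ and \eqref{drift} holds, or that $\gamma=1$ and $\log\log N=o(\tm)$. In both cases $\tm\to\infty$, and we can choose $m\to\infty$ with $\omega_m\to0$ and $s_m=o(\tm)$. In the first case take $\omega^{2/\gamma}\ll m\ll\tm^{1/(1-\gamma)}$. In the second take $m=\lceil\tm^2\log N\rceil$ and use Lemma \ref{size}.

By Theorem \ref{upper}, $D_n\le\delta(s_n-s_m)+o(1)$ uniformly in $n\ge m$. By \eqref{jensen} and Lemma \ref{prod}(b), $D_n\ge\delta(s_n)-Cs_n^{-1/2}$. Hence, for fixed $0<\eps'<\eps<\eps''<1$,
\begin{equation}\label{sand}
\tm(\eps'')-O(1)\le s_{\ns(\eps)}\le\tm(\eps')+o(\tm).
\end{equation}
If the chains have cutoff, then $s_{\ns(\eps)}\sim\tm$ for every $\eps$. The asymptotics of $s_n$ now give (b), and also the sufficiency and the formula in (a).

Conversely, let $\gamma<1$ and suppose that the reinforced processes have cutoff. If \eqref{drift} fails, then $\tm^{1/(1-\gamma)}\le K\omega^{2/\gamma}$ along a subsequence, for some $K$. Along it, Theorem \ref{main} and \eqref{sub} give
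\[
\ns(\eps)/\ns(\eps_0)\ge C^{-1}(1+K)^{-1}\eps^{-2/\gamma}.
\]
For small $\eps$ this contradicts cutoff. So \eqref{drift} holds, and with it \eqref{sand}.

Use the left inequality of \eqref{sand} with $(\eps,\eps'')=(1/4,1/2)$ and the right one with $(\eps',\eps)=(1/2,3/4)$. Together with cutoff of the processes, they give $s_{\ns(\eps)}\sim\tm$ for every $\eps$. Then \eqref{sand} gives $\tm(\eps)\sim\tm$ for every $\eps$, so the chains have cutoff.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rand}]
We may assume $\eta\le1/4$ and prove the claim with $8\eta$ in place of $\eta$. Take $\theta$ from the proof of Theorem \ref{clt}, and fix $\eps\le\eta\theta/2$. Put $x_n=\eps n^{\gamma/2}/(\sqrt c\,\omega)$, and let $n_1$ be the first $n$ with $x_n\ge\eta$.

Since $\omega\to\infty$, the increments of $x_n$ tend to zero uniformly, and $n_1$ is of order $\omega^{2/\gamma}$. Thus $n_1\to\infty$ and $\tm=o(s_{n_1})$. Uniformly in $n\ge n_1$ we have $\eps/\omega_n=(1+o(1))x_n$, so $\omega_n\le\theta$ for large $N$. By \eqref{sub},
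\[
\tm(\omega_n)=O\big(\tm\,(1+\log(n/n_1))\big),\qquad\text{while}\qquad s_n\ge C^{-1}s_{n_1}(n/n_1)^{1-\gamma}.
\]
So for large $N$, condition \eqref{hyp} holds for all $n\ge n_1$. Theorem \ref{clt} and \eqref{conc} give
\[
\PP\big(|\osc(\bZ_n)-\sigma(Z_\infty)\omega_n|>\eta\,\omega_n+2n^{-\zeta}\big)\le2n^{-3}\qquad(n\ge n_1).
\]
These events involve only the reinforced process, so we may sum over $n$ although the coupling depends on $n$. Write $\sigma=\sigma(Z_\infty)\le1/2$, and note that $2n_1^{-\zeta}\le\eta\eps$ for large $N$. With probability $1-o(1)$, uniformly in $\bZ_0$,
\[
(\sigma-\eta)\omega_n-\eta\eps\le\osc(\bZ_n)\le(\sigma+\eta)\omega_n+\eta\eps\qquad\text{for all }n\ge n_1 .
\]
On this event and for large $N$, we have $\osc(\bZ_n)\le\eps$ whenever $x_n\ge\sigma+3\eta$, and $\osc(\bZ_n)>\eps$ whenever $\eta\le x_n\le\sigma-2\eta$. It follows that $|x_{T_\eps}-\sigma|\le4\eta$; the lower bound is trivial if $\sigma\le4\eta$. Hence $|x_{T_\eps}^2-\sigma^2|\le8\eta$, which is the claim.
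\end{proof}

\begin{proof}[Proof of Theorem \ref{hier}]
The leader is absorbing for the influence chain, so ${\bf v}={\bf e}_1$. Let $\tau$ be the absorption time. Then $\delta(t)=\max_j\PP_j(\tau>t)$. From any follower, the chain moves to an earlier group at rate at least $\alpha$, and it never moves to a later group. So $\tau$ is stochastically dominated by a sum $\tau_d$ of $d$ independent exponential variables of rate $\alpha$. The bound $\PP(\tau_d>t)\le2^de^{-\alpha t/2}$ gives the estimate for $\tm(\eps)$.

Separate the noise of the leader from that of the followers:
\begin{equation}\label{split}
G_j=G^{\rm f}_j-\int_0^\infty\PP_j(\tau>t)\,dB_{t,1},\qquad
G^{\rm f}_j=\sum_{h\ne1}\int_0^\infty P_t(j,h)\,dB_{t,h}.
\end{equation}
The leader's integral equals $\int B_{t,1}\,\PP_j(\tau\in dt)$. For all $j$ at once, its absolute value is at most $\int\max_{u\le t}|B_{u,1}|\,\PP(\tau_d\in dt)$. This variable has mean at most $2\sqrt{d/\alpha}$. Therefore
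\begin{equation}\label{lead}
\big|\omega-2\,\E\max_jG^{\rm f}_j\big|\le4\sqrt{d/\alpha}.
\end{equation}

The discrete-time chain visits a given follower at most $1/\alpha$ times on average, and all Poisson$(t)$ probabilities are at most $t^{-1/2}$. Hence $P_t(j,h)\le\alpha^{-1}t^{-1/2}$ for $h\ne1$, and
\[
{\rm Var}(G^{\rm f}_j)\le\int_0^\infty\frac{\PP_j(\tau>t)}{\alpha\sqrt t}\,dt\le\frac2\alpha\,\E\sqrt{\tau_d}\le2\alpha^{-3/2}\sqrt d .
\]
The Gaussian maximal inequality and \eqref{lead} give the estimate for $\omega$. The last claim follows from Theorem \ref{main}(a), because $d^{1/\gamma}\le d^{1/(1-\gamma)}$ and $\ns$ is nonincreasing in $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tree}]
In both networks the chain moves up one level at rate $\alpha$. Thus $\delta(t)=\PP(\tau_d>t)$, and $\tm(\eps)\sim d/\alpha$ by the law of large numbers.

The restriction of $\bW^\top$ to the followers is $(1-\alpha)\bI+\alpha{\bf Q}$. The matrix ${\bf Q}$ maps functions on level $l$ to functions on level $l+1$ for $1\le l<d$, and it annihilates functions on level $d$. For the tree, the map from level $l$ copies each value to the children, so it is injective. For the mixed tree, this copying is preceded by the invertible map $\frac12(\bI+{\bf J})$, where ${\bf J}$ averages over level $l$. In both cases ${\bf Q}^k$ has rank $\sum_{l=1}^{d-k}b^l$, so the two nilpotent matrices are similar. The remaining eigenvalue $1$ is simple, and the Jordan forms coincide.

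Define
\[
a_k=\int_0^\infty\Big(e^{-\alpha t}\frac{(\alpha t)^k}{k!}\Big)^2dt=\frac1{2\alpha}\binom{2k}k4^{-k},\qquad
V=\sum_{k<d}a_k\sim\frac1\alpha\sqrt{\frac d\pi}.
\]
The sequence $a_k$ is decreasing. For an agent $j$ at level $l$, let $\rho_k$ be the law of the chain after $k$ upward moves. By \eqref{split},
\[
{\rm Var}(G_j^{\rm f})=\sum_{k<l}a_k\sum_h\rho_k(h)^2 .
\]

In the mixed tree, $\rho_k$ is a mixture of a point mass, with weight $2^{-k}$, and the uniform law on level $l-k$. Hence $\sum_h\rho_k(h)^2\le2^{-k}+b^{-(l-k)}$, and ${\rm Var}(G_j^{\rm f})\le3a_0$. Since $\log N\sim d\log b$, the Gaussian maximal inequality and \eqref{lead} give $\omega^2=O(d)$.

In the tree all these variances are at most $V$, so $\E\max_jG_j^{\rm f}\le\sqrt{2V\log N}$. For the lower bound, let $i$ and $j$ be leaves whose nearest common ancestor is $k$ levels above them. Their common ancestors contribute identical terms to $G^{\rm f}_i$ and $G^{\rm f}_j$. Therefore
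\[
\E(G^{\rm f}_i-G^{\rm f}_j)^2=2\sum_{q<k}a_q\ge2kV/d .
\]
The right side is the corresponding quantity for the $b$-ary branching random walk with independent ${\cal N}(0,V/d)$ steps. By the Sudakov--Fernique inequality and Theorem \ref{cited}(d),
\[
\E\max_jG_j^{\rm f}\ge(1+o(1))\sqrt{2Vd\log b}.
\]
With \eqref{lead} we obtain $\omega^2\sim8Vd\log b$, as claimed.

For $1/2<\gamma<1$, condition \eqref{drift} always holds for the mixed tree. For the tree it holds if and only if $3/(2\gamma)<1/(1-\gamma)$, that is, $\gamma>3/5$. The hypothesis of Theorem \ref{rand} holds for the tree when $\gamma<3/5$. Finally, $\log\log N=o(d)$. Parts (a)--(c) now follow from Theorems \ref{main} and \ref{cut}.
\end{proof}

\section{Statistical Inference}\label{s5}

The tests of \cite{ACG17,YJHB} use one observation of $\bZ_n$ and are calibrated for a fixed network. In a large network, one observation can determine the Gaussian width. Put
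\[
\widehat\omega=\frac{\osc(\bZ_n)}{\sqrt{r_nZ_{n1}(1-Z_{n1})}} .
\]

\begin{corollary}
Let $1/2<\gamma<1$. Consider a sequence of networks, initial states and times $n$ such that $\omega_n\to0$, $\tm(\omega_n)=o(s_n)$ and $\Delta=o(\omega)$. Then for every $\eta>0$,
\[
\PP\big(|\widehat\omega/\omega-1|>\eta,\ \ \eta\le Z_{n1}\le1-\eta\big)\to0 .
\]
\end{corollary}

\begin{proof}
Since $\Delta=o(\omega)$, Gaussian concentration gives $\osc(\bG)/\omega\to1$ in probability. By Theorem \ref{clt}, $\osc(\bZ_n)/\omega_n-\sigma(Z_\infty)\to0$ in probability. Also $|Z_{n1}-Z_\infty|\le\osc(\bZ_n)+|\tZ_n-Z_\infty|\to0$ in probability. It remains to divide by $\sigma(Z_{n1})$, which is bounded below on the stated event.
\end{proof}

By Theorems \ref{hier} and \ref{tree} and Lemma \ref{size}, the tree satisfies these hypotheses whenever $d\to\infty$ and $n/\ns(\eps_0)\to\infty$. For the tree, the Gaussian approximation is thus available as soon as $n$ is large compared with the synchronization time.

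\appendix
\section{Technical results}\label{sA}

\begin{lemma}\label{size}
We have $\Delta^2\le\min\{3\tm,2\omega^2\}$, $\E\osc(\bG)^2\le3\omega^2$, and $C^{-1}\log N\le\omega^2\le C\tm\log N$.
\end{lemma}

\begin{proof}
By the It\^o isometry,
\[
\E(G_i-G_j)^2=\int_0^\infty\sum_h\big(P_t(i,h)-P_t(j,h)\big)^2dt .
\]
The integrand is at most $2\delta(t)^2$, so \eqref{sub} gives $\Delta^2\le\frac83\tm$. Since $\omega\ge\E|G_i-G_j|$, we have $\Delta^2\le\frac\pi2\omega^2$. As $\osc(\bG)=\max_{i,j}(G_i-G_j)$, its variance is at most $\Delta^2$ and its mean is at most $2\Delta\sqrt{\log N}$.

For $i\ne j$ and $t\le1/4$ we have $P_t(i,i)-P_t(j,i)\ge2e^{-t}-1\ge1/2$. Thus $\E(G_i-G_j)^2\ge1/16$, and Sudakov's inequality gives the lower bound on $\omega$.
\end{proof}

\begin{lemma}\label{prod}
{\rm(a)} The family $F=(F_{k,n})_{m\le k\le n}$ satisfies $\tn{F-1}\le CR_m$. In particular, $\no{\bPhi_{m,n}}\le(1+CR_m)\delta(s_n-s_m)$.

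{\rm(b)} For $n\ge1$, $\no{\bPhi_{0,n}-\bP_{s_n}}\le Cs_n^{-1/2}$.

{\rm(c)} There is $t_0$, depending only on $(r_n)$, such that $\delta(s_n+kt_0)\le2\no{\bPhi_{0,n}}+2^{-k}$ for all $n,k\ge1$.
\end{lemma}

\begin{proof}
We have $(1-y)e^y=1-\sum_{q\ge2}(q-1)y^q/q!$. Taking absolute values of the coefficients gives a series $\varphi$ with $\varphi(y)\le1+y^2e^y/2$ for $y\ge0$. Every $F_{k,n}-1$ with $k\ge m$ is dominated, coefficient by coefficient, by $\prod_{j=m}^{n-1}\varphi(r_jx)-1$. Evaluating at $x=2$ gives $\tn{F-1}\le e^{15R_m}-1\le CR_m$. With \eqref{F}, this proves (a).

Let $\psi_t(q)=e^{-t}t^q/q!$. Then $\bL\bP_t=\sum_q\psi_t(q)(1-q/t)(\bW^\top)^q$, so the Cauchy--Schwarz inequality gives $\no{\bL\bP_t}\le t^{-1/2}$. Put $\bH=\bI-F_{0,n}(\bL)$. The series $1-F_{0,n}$ has no constant term, so (a) implies $\no{\bH\bP_t}\le Ct^{-1/2}$. Since $\bP_{s_n}-\bPhi_{0,n}=\bH\bP_{s_n}$, we obtain (b).

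Choose $t_0$ so that $\no{\bH\bP_{t_0}}\le1/2$. Multiply the identity $\bI=(\bI-\bH)\sum_{j<k}\bH^j+\bH^k$ by $\bP_{s_n+kt_0}$. All the matrices commute, so
\[
\bP_{s_n+kt_0}=\bPhi_{0,n}\sum_{j<k}(\bH\bP_{t_0})^j\bP_{(k-j)t_0}+(\bH\bP_{t_0})^k\bP_{s_n}.
\]
Taking seminorms gives (c).
\end{proof}

\begin{lemma}\label{mult}
{\rm(a)} For $t_*<\infty$ and a measurable family $f=(f_t)_{t\le t_*}$ with $\tn f<\infty$,
\[
\E\osc\Big(\int_0^{t_*}f_t(\bL)\bP_t\,d\bB_t\Big)\le\tn f\,\omega .
\]

{\rm(b)} For a family $f=(f_k)_{m\le k<n}$ with $\tn f<\infty$ and independent standard Gaussian vectors $\bg_k$,
\[
\E\osc\Big(\sum_{k=m}^{n-1}\sqrt{r_k}\,f_k(\bL)\bP_{s_n-s_{k+1}}\bg_k\Big)\le e^2\tn f\,\omega .
\]
\end{lemma}

\begin{proof}
Let $\phi$ be a scalar function with $|\phi|\le1$ that vanishes after $t_*$. Let $\bB'$ be an independent copy of $\bB$. The vector
\[
\int_0^\infty\phi_t(\bP_t-{\bf 1v}^\top)\,d\bB_t+\int_0^\infty\sqrt{1-\phi_t^2}\,(\bP_t-{\bf 1v}^\top)\,d\bB'_t
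\]
has the law of $\bG$. The function $\osc$ is convex and ignores constant vectors. So Jensen's inequality gives the contraction principle $\E\osc(\int\phi_t\bP_t\,d\bB_t)\le\omega$. The integral in (a) equals
\[
\sum_{q\ge0}\bL^q\int_0^{t_*}f_{t,q}\bP_t\,d\bB_t .
\]
Its $q$th term has expected oscillation at most $2^q\sup_t|f_{t,q}|\,\omega$, which proves (a).

The sum in (b) has the law of the integral in (a) for the family
\[
f_k(x)\,e^{(t-s_n+s_{k+1})x},\qquad t\in(s_n-s_{k+1},\,s_n-s_k].
\]
Here $0\le t-s_n+s_{k+1}\le1$, so this family has norm at most $e^2\tn f$.
\end{proof}

\begin{lemma}\label{chain}
Let $\nu>0$ and $\beta\ge0$. Let $(y_i)$ be a finite adapted sequence such that the conditional expectation of $e^{\lambda y_i}$ given the past is at most $e^{\nu^2\lambda^2}$ whenever $\beta|\lambda|\le1$. For deterministic vectors ${\bf a}_i\in\mathbb R^N$ and independent standard normal variables $g_i$, put
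\[
\mu=\E\osc\Big(\sum_ig_i{\bf a}_i\Big),\qquad
\Delta_2^2=\max_{j,l}\sum_i(a_{ij}-a_{il})^2,\qquad
\Delta_1=\max_i\osc({\bf a}_i).
\]
Then $\bY=\sum_iy_i{\bf a}_i$ satisfies $\E\osc(\bY)\le C(\nu\mu+\beta\Delta_1\log N)$ and, for $u\ge1$,
\[
\PP\Big(\osc(\bY)>C\big(\nu\mu+\beta\Delta_1\log N+\nu\Delta_2\sqrt u+\beta\Delta_1u\big)\Big)\le e^{-u}.
\]
The constant $C$ is universal.
\end{lemma}

\begin{proof}
On $\{1,\dots,N\}$ define
\[
d_2(j,l)=2\nu\Big(\sum_i(a_{ij}-a_{il})^2\Big)^{1/2},\qquad d_1(j,l)=2\beta\max_i|a_{ij}-a_{il}| .
\]
Successive conditioning gives $\E e^{\lambda(Y_j-Y_l)}\le e^{\lambda^2d_2(j,l)^2/4}$ whenever $|\lambda|\,d_1(j,l)\le2$. By Chernoff's bound, the hypothesis of Theorem \ref{cited}(a) holds. Theorem \ref{cited}(b) gives $\Gamma_2(d_2)\le C\nu\mu$. Taking ${\cal T}_k=\{1,\dots,N\}$ as soon as $k\ge1$ and $2^{2^k}\ge N$ gives $\Gamma_1(d_1)\le C\beta\Delta_1\log N$. This proves the tail bound. Integrating it, and using $\Delta_2\le\sqrt{\pi/2}\,\mu$, gives the bound on the mean.
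\end{proof}

\begin{lemma}\label{quant}
For every $\eta>0$ there is an integer $\ell$ with the following property. Let $z\in[0,1]$, and let $S$ be a centered binomial variable with parameters $(\ell,z)$, quantile-coupled with a standard normal variable $g$. Then $y=\ell^{-1/2}S-\sigma(z)g$ satisfies $\E e^{\lambda y}\le e^{\eta^2\lambda^2}$ for $|\lambda|\le1$.
\end{lemma}

\begin{proof}
Since $\E y=0$, we have $\E e^{\lambda y}\le1+\lambda^2\E(y^2e^{|y|})$ for $|\lambda|\le1$. By compactness, it suffices to show that $\E(y^2e^{|y|})\to0$ whenever $\ell\to\infty$ and $z\to z_0$.

Along such a sequence, $\ell^{-1/2}S$ converges in law to ${\cal N}(0,\sigma(z_0)^2)$, which may be degenerate. The quantile functions converge, so $y\to0$ almost surely. By Hoeffding's lemma, both terms of $y$ are sub-Gaussian uniformly in $\ell$ and $z$. Thus $y^2e^{|y|}$ is uniformly integrable.
\end{proof}

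The last lemma is a coordinatewise form of a computation in \cite[Proposition 2.6]{ACGb}.

\begin{lemma}\label{nondeg}
Let $\bZ_0=\frac12{\bf 1}$ and $\kappa=\frac14\prod_{k\ge0}(1-r_k^2)>0$. Every deterministic convex combination $Y$ of the coordinates of $\bZ_n$ satisfies $\E[Y(1-Y)]\ge\kappa$.
\end{lemma}

\begin{proof}
Let $u_n=\min_{i,j}\E[Z_{ni}(1-Z_{nj})]$. Expand $Z_{n+1,i}(1-Z_{n+1,j})$ using \eqref{model}, and drop the nonnegative term $r_n^2X_{n+1,i}(1-X_{n+1,j})$. Each $p_{ni}$ is an average of the coordinates of $\bZ_n$, so
\[
u_{n+1}\ge\big[(1-r_n)^2+2r_n(1-r_n)\big]u_n=(1-r_n^2)u_n .
\]
Hence $\E[Y(1-Y)]\ge u_n\ge\kappa$.
\end{proof}

\section{Some auxiliary results}\label{sB}

We use four standard facts about a centered Gaussian vector $(Y_1,\dots,Y_M)$ whose variances are at most $v^2$; see \cite{BLM}.
\begin{itemize}
\item \emph{Maximal inequality.} $\E\max_jY_j\le v\sqrt{2\log M}$.
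\item \emph{Concentration.} The maximum has variance at most $v^2$. It deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2v^2)}$.
\item \emph{Sudakov's inequality.} If $\E(Y_i-Y_j)^2\ge a^2$ for all $i\ne j$, then $\E\max_jY_j\ge C^{-1}a\sqrt{\log M}$.
\item \emph{Sudakov--Fernique inequality.} If $Y'$ is centered Gaussian and $\E(Y'_i-Y'_j)^2\le\E(Y_i-Y_j)^2$ for all $i,j$, then $\E\max_jY'_j\le\E\max_jY_j$.
\end{itemize}

For a semimetric $\varrho$ on a finite set ${\cal T}$ and $a\in\{1,2\}$, Talagrand's functionals are
\[
\Gamma_a(\varrho)=\inf\,\max_{j\in{\cal T}}\sum_{k\ge0}2^{k/a}\varrho(j,{\cal T}_k).
\]
The infimum is over sequences of subsets with $|{\cal T}_0|=1$ and $|{\cal T}_k|\le2^{2^k}$.

\begin{theorem}\label{cited}
The constants in {\rm(a)--(c)} are universal.

{\rm(a) (\cite[Theorem 3.5]{Dir})} Let $d_1,d_2$ be semimetrics on ${\cal T}$. Suppose that
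\[
\PP\big(|Y_j-Y_l|>\sqrt u\,d_2(j,l)+u\,d_1(j,l)\big)\le2e^{-u}
\]
for all $j,l\in{\cal T}$ and $u\ge0$. Then for $u\ge1$, with probability at least $1-e^{-u}$,
\[
\osc(\bY)\le C\big(\Gamma_2(d_2)+\Gamma_1(d_1)+\sqrt u\,{\rm diam}(d_2)+u\,{\rm diam}(d_1)\big).
\]

{\rm(b) (\cite{Tal})} If $\bY$ is centered Gaussian and $\varrho(j,l)^2=\E(Y_j-Y_l)^2$, then $\Gamma_2(\varrho)\asymp\E\max_jY_j$.

{\rm(c) (\cite[Theorem 1.9]{DLP})} The random walk on a finite connected network with conductances $c_{xy}$ satisfies $t_{\rm cov}\asymp\big(\sum_{x,y}c_{xy}\big)\,\Gamma_2(\sqrt{R_{\rm eff}})^2$.

{\rm(d) (\cite{Big}; see also \cite{Shi})} Let $M_d$ be the maximum in generation $d$ of the $b$-ary branching random walk with independent standard normal steps. Then $M_d/d\to\sqrt{2\log b}$ almost surely. By concentration, also $\E M_d\sim d\sqrt{2\log b}$.
\end{theorem}

\end{document}
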